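# A lifting approach to exact penalties near the integrality gap for mixed-integer linear and convex programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The weight that makes a concave penalty for integrality exact can be exponentially large, and with convex constraints it may not exist. We show that both difficulties can be removed by adding variables. Every feasible mixed-integer linear program over a rational polytope has a formulation, computable in polynomial time, in which the quadratic penalty, scaled to take values in $[0,1]$, is exact once its weight exceeds $1+o(1)$ times the integrality gap. No polynomial-time construction achieves a constant below 1 unless P = NP. Each vertex of the new relaxation either satisfies the integrality constraints or has almost all its zero-one variables close to $1/2$. The same formulation serves every Lipschitz objective, with the gap replaced by the Lipschitz constant times the diameter of the polytope. The bounds on the weight extend to arbitrary compact convex constraint sets, for which the new relaxation is described implicitly, by polynomially many convex conditions at each point.

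**Keywords** Mixed-integer programming · Exact penalty functions · Extended formulations · Integrality gap

## 1 Introduction

A classical way of dealing with integer variables is to relax them and to penalize fractional values, so that continuous global optimization methods can be applied. We study this approach for the problem

$$f^*=\min_{x\in W} f(x),\qquad W=\{x\in C:\ x_i\in\mathbb Z,\ i\in I\}, \tag{1}$$

where $C\subset\mathbb R^n$ is nonempty, compact and convex. In [16], a concave quadratic penalty was shown to be exact for zero-one linear programs when its weight is large enough. In [8,13], this was extended to nonlinear problems and to other penalty terms, and in [11] exactness was derived from error bounds. In [9,12], weights of polynomial encoding length were obtained for a related scheme that keeps integrality and penalizes linear constraints. Such weights can still be exponentially large.

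In [14], Lucidi and Rinaldi addressed the resulting difficulty. The threshold is unknown, and a safe choice of the parameter can make the objective very steep. Their algorithm therefore searches for the parameter while it solves the continuous problems. As the examples in Sect. 5 show, the threshold may be exponential, or infinite, even when the integrality gap

$$\gamma=f^*-\min_{x\in C}f(x)$$

is at most one.

Here we ask whether steepness is a necessary price of exactness, and we show that it is not. We use the penalty

$$\Phi(z)=\frac4N\sum_{i=1}^N z_i(1-z_i),\qquad z\in[0,1]^N. \tag{2}$$

For every $N$, the term $\mu\Phi$ has maximum $\mu$ and Lipschitz constant $4\mu$ in the maximum norm. Thus $\mu$ controls both height and slope, and nothing is gained by duplicating variables. For a given accuracy $\eta>0$, we construct new zero-one variables for which every

$$\mu>(1+\eta)\gamma$$

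is exact when $f$ is linear or concave. For an $L$-Lipschitz objective, the same holds with $L\operatorname{diam}C$ in place of $\gamma$. These bounds involve no dimension, condition number or constraint qualification.

If $C$ is a rational polytope of encoding length $\ell$, the new relaxation is an explicit polytope, of polynomial size even for $\eta$ of order $1/\log\ell$. For general $C$, it is a convex set for which membership reduces to polynomially many continuous convex problems. To our knowledge, no general polynomial-size reformulation was known to have a threshold within a constant factor of the gap. The formulations of [2,6] attain the convex hull, but they enumerate the integer assignments.

Several tools are borrowed. We encode zero-one vectors by the low-degree extension used in proof checking [1], followed by the Hadamard code. We relax the code by local distributions, as in linear programming decoding [7]. We then apply one round of lift-and-project [3] and analyze it by conditioning, in the spirit of [4]. The constraints used for general convex sets are analogous to the cuts of [10].

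The closest precedent is [5], where proof systems yield quadratic programs with a large gap between satisfiable and unsatisfiable instances. Exactness requires a further property: the error of each relaxed point, including its continuous components, must be proportional to its penalty, however small that penalty is. We prove this with an asymptotically optimal constant and without using the PCP theorem.

Section 2 derives exactness from a decomposition property of the relaxation. Section 3 builds a lifting model for zero-one vectors. Section 4 applies it to mixed-integer problems and contains the main results. Section 5 gives examples and lower bounds.

## 2 An equivalence result for lifted problems

A *lifting* consists of a compact convex set $Q$ and affine maps $\pi:Q\to C$ and $z:Q\to[0,1]^N$ such that

$$\pi(Q_0)=W,\qquad\text{where } Q_0=\{v\in Q:\ z(v)\in\{0,1\}^N\}.$$

We put $\varphi(v)=\Phi(z(v))$ and consider the continuous problem

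$$\min_{v\in Q}\ f(\pi(v))+\mu\varphi(v). \tag{3}$$

We call $\mu$ *exact* if the minimizers of (3) are precisely the points $v\in Q_0$ for which $\pi(v)$ solves (1). In this section we work under two assumptions.

**Assumption 1** The set $W$ is nonempty, $f$ is continuous on $C$, and there is $\Gamma\ge0$ such that, for all $w\in W$, $x\in C$ and $\theta\in[0,1]$,

$$f((1-\theta)w+\theta x)\ge(1-\theta)f(w)+\theta(f^*-\Gamma).$$

If $f$ is concave, the inequality holds with $\Gamma=\gamma$. If $f$ is $L$-Lipschitz in some norm, the left-hand side is at least $f(w)-\theta L\operatorname{diam}C$, so it holds with $\Gamma=L\operatorname{diam}C$.

**Assumption 2** There is $\eta>0$ such that every $v\in Q$ with $\theta:=(1+\eta)\varphi(v)<1$ satisfies

$$\pi(v)=(1-\theta)w+\theta x\quad\text{for some } w\in W,\ x\in C. \tag{4}$$

**Theorem 1** *Let Assumptions 1 and 2 hold, let $\mu>(1+\eta)\Gamma$, and put $\kappa=\mu/(1+\eta)-\Gamma$. Then:*

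(i) *$\mu$ is exact;*

(ii) *if the value of $v\in Q$ in (3) is within $\delta<\kappa$ of the minimum, then $\theta\le\delta/\kappa<1$, and any $w$ as in (4) satisfies $f(w)\le f^*+\delta$.*

*Proof* The objective of (3) is $F(v)=f(\pi(v))+\theta(\Gamma+\kappa)$. Assumption 1 implies $f\ge f^*-\Gamma$ on $C$. Hence $F(v)\ge f^*+\kappa$ if $\theta\ge1$. If $\theta<1$, the two assumptions give

$$F(v)-f^*\ge(1-\theta)(f(w)-f^*)+\theta\kappa. \tag{5}$$

So $F>f^*$ outside $Q_0$. On $Q_0$ we have $F=f\circ\pi$, and $\pi(Q_0)=W$. This proves (i).

In (ii), the case $\theta\ge1$ is excluded, so the right-hand side of (5) is at most $\delta$. This gives $\theta\kappa\le\delta$ and $(1-\theta)(f(w)-f^*)\le\delta-\theta\kappa\le(1-\theta)\delta$. □

The remaining task is to construct tractable liftings that satisfy Assumption 2.

## 3 A lifting model for zero-one vectors

From now on $1/\eta$ is a positive integer, $\beta=\eta/20$, and logarithms are in base 2. Let $B\subseteq\{0,1\}^r$ be the set of solutions of $t\ge0$ clauses with three literals each, repetitions being allowed.

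**The encoding.** Put

$$s=\max\{r+t,\ 2^{1/\eta},\ 16\},\qquad k=\lceil\sqrt{\log s}\,\rceil.$$

Let $m$ be the least integer with $k^m\ge s$, and let $q$ be the least power of two with $q\ge km/\beta$. Let $\mathbb F$ be the field with $q$ elements, let $U=\mathbb F^m$, and fix $H\subset\mathbb F$ with $k$ elements. Choose distinct points $u_1,\dots,u_{r+t}\in H^m$, one for each variable and one for each clause. Fix also an injection $\iota:\{0,1\}^3\to\mathbb F$.

A *block* is a set $S\subseteq U$ together with a list of admissible *patterns* $\alpha:S\to\mathbb F$. Two blocks may have the same underlying set. We use the following blocks:

(a) each singleton $\{u\}$, with all $q$ patterns;

(b) each axis-parallel line, whose patterns are the polynomials of degree less than $k$ in the free coordinate;

(c) each $\{u_i\}$ with $i\le r$, with patterns 0 and 1, and each singleton in $H^m\setminus\{u_1,\dots,u_{r+t}\}$, with pattern 0;

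(d) for clause $j$, the points of its variables together with $u_{r+j}$. A pattern gives the variables zero-one values that satisfy the clause, and gives $u_{r+j}$ the image of these three values under $\iota$.

Every block of type (a), (c) or (d) has a *key point*, whose symbol determines the pattern.

Any function on $H^m$ extends in exactly one way to a function on $U$ of degree less than $k$ on all axis-parallel lines. Existence follows by tensor-product interpolation, and uniqueness by extending one coordinate at a time. Hence the words $U\to\mathbb F$ that are admissible on all blocks correspond bijectively to the vectors $b\in B$. We denote them by $c_b$, so that $c_b(u_i)=b_i$ for $i\le r$.

**The cones.** Let $K$ be the cone of nonnegative vectors $y$ with a coordinate $|y|$, called the mass, and a coordinate $y(S,\alpha)$ for each block and each of its patterns. For blocks of type (a) we write $y(u,a)$. The constraints are

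$$\sum_{a\in\mathbb F}y(u,a)=|y|\quad(u\in U),\qquad \sum_{\alpha:\ \alpha(u)=a}y(S,\alpha)=y(u,a)\quad(u\in S,\ a\in\mathbb F), \tag{6}$$

the second being imposed for every block $S$.

Let $K^+$ be the cone of families $Y=(y,(y^{u,a})_{u\in U,\,a\in\mathbb F})$ of elements of $K$ such that

$$\sum_{a}y^{u,a}=y\quad(u\in U),\qquad y^{u,a}(u,a')=0\quad(a'\ne a). \tag{7}$$

Note that $|y^{u,a}|=y(u,a)$, and that no coordinate of $Y$ exceeds $|y|$.

For $b\in B$, let $e(b)\in K$ have mass one and be concentrated, in each block, on the restriction of $c_b$. Let $E(b)\in K^+$ have $y=y^{u,c_b(u)}=e(b)$ for all $u$, and all other components zero.

These cones are small. Since $m\le k^2$ and $1/\beta\le20k^2$, we have $q<40k^5\le k^{11}$. Therefore $q^m\le(ks)^{11}$, and a line has $q^k\le2^{11k^2}\le s^{44}$ patterns. Thus $K^+$ is defined by nonnegativity and by linear equations that can be written down in time polynomial in $r+t$ and $2^{1/\eta}$.

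**The zero-one variables.** Identify $\mathbb F$ with $\mathbb F_2^{\log q}$, with its dot product modulo 2. Define $N=q^{m+1}$ linear functions

$$z_{u,\zeta}(y)=\sum_{a:\ a\cdot\zeta=1}y(u,a),\qquad u\in U,\ \zeta\in\mathbb F. \tag{8}$$

They lie in $[0,1]$ when $|y|=1$, and they are zero-one at each $e(b)$.

The analysis uses the bilinear forms

$$D_S(y,y')=\sum_{\alpha\ne\alpha'}y(S,\alpha)\,y'(S,\alpha'),\qquad D(y,y')=\operatorname{avg}_{u}D_u(y,y').$$

Here $D_u$ refers to the block $\{u\}$ of type (a), and $\operatorname{avg}_u$ is the uniform average over $U$. The first lemma shows that disagreement on any one block is visible in the average.

**Lemma 1** *For all $y,y'\in K$ and every block $S$, we have $(1-\beta)D_S(y,y')\le D(y,y')$.*

*Proof* We omit the arguments. By (6), for $u\in S$,

$$D_u=\sum_{\alpha(u)\ne\alpha'(u)}y(S,\alpha)\,y'(S,\alpha')\le D_S, \tag{9}$$

with equality if $u$ is a key point. If $S$ is a line, two distinct patterns agree at fewer than $k$ points, so

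$$\frac1q\sum_{u\in S}D_u\ge(1-k/q)D_S. \tag{10}$$

Fix a line $S$. Choose a uniform point $u\in S$, and then resample its other $m-1$ coordinates uniformly, one at a time. By (9) and (10), each resampling retains at least the fraction $1-k/q$ of the expected value of $D_u$. The final point is uniform on $U$. Hence

$$D\ge(1-k/q)^mD_S\ge(1-\beta)D_S.$$

For any other block $S$, take a line $S'$ through its key point $u$, and use $D_S=D_u\le D_{S'}$. □

For $b\in B$ we define three linear functions of $y$:

$$J_b(y)=\operatorname{avg}_u y(u,c_b(u)),\qquad \Delta_b(y)=|y|-J_b(y),\qquad \lambda_b(y)=|y|-\frac{\Delta_b(y)}{1-\beta}.$$

Observe that $\Delta_b(y)=D(y,e(b))\ge0$ on $K$.

**Lemma 2** *For all $Y\in K^+$ and $b\in B$:*

(i) *$Y\ge\lambda_b(y)E(b)$ in every coordinate;*

(ii) *$\operatorname{avg}_u\Delta_b(y^{u,c_b(u)})\le\beta\Delta_b(y)$.*

*Proof* For any $y'\in K$ we have $D_S(y',e(b))=|y'|-y'(S,c_b|_S)$. Lemma 1 then gives $y'(S,c_b|_S)\ge\lambda_b(y')$ for every block. Since also $|y'|\ge\lambda_b(y')$ and $y'\ge0$, we obtain

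$$y'\ge\lambda_b(y')e(b). \tag{11}$$

If $a\ne c_b(u)$, the coordinate $y^{u,a}(u,c_b(u))$ is zero, so (11) forces

$$\lambda_b(y^{u,a})\le0. \tag{12}$$

By (7) and linearity, $\lambda_b(y^{u,c_b(u)})\ge\lambda_b(y)$. Applying (11) to $y$ and to each $y^{u,c_b(u)}$ proves (i).

Inequality (12) says that $\Delta_b(y^{u,a})\ge(1-\beta)y(u,a)$. Summing over $a\ne c_b(u)$ and averaging over $u$ gives

$$\Delta_b(y)-\operatorname{avg}_u\Delta_b(y^{u,c_b(u)})\ge(1-\beta)\Delta_b(y),$$

which is (ii). □

We call $b\in B$ a *candidate* for $Y$ if, for some pair $(u,a)$,

$$y^{u,a}(u',c_b(u'))>\tfrac12|y^{u,a}|\qquad\text{for all }u'\in U.$$

Each pair yields at most one candidate, found by taking majority symbols and checking the blocks. So there are at most $N$ candidates, and for rational $Y$ they can be listed in polynomial time.

**Proposition 1** *Let $Y\in K^+$ with $|y|=1$, and let $g=\Phi(z(y))$.*

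(i) *If $(1+3\beta)g<1$, some candidate $b$ satisfies $\Delta_b(y)\le(1+3\beta)g$.*

(ii) *Every $b\in B$ with $\Delta_b(y)<1-2\beta$ is a candidate.*

*Proof* By (8), $1-2z_{u,\zeta}=\sum_a(-1)^{a\cdot\zeta}y(u,a)$. By orthogonality of characters, the average of $(1-2z_{u,\zeta})^2$ over $\zeta$ is $\sum_ay(u,a)^2$. Therefore

$$g=1-\operatorname{avg}_u\sum_ay(u,a)^2=D(y,y). \tag{13}$$

For $a\ne a'$, Lemma 1 applied to the block $\{u\}$ gives $D(y^{u,a},y^{u,a'})\ge(1-\beta)y(u,a)y(u,a')$. Expanding $D(y,y)$ by means of (7), we find

$$g\ge\sum_aD(y^{u,a},y^{u,a})+(1-\beta)D_u(y,y).$$

Averaging over $u$ yields

$$\operatorname{avg}_u\sum_aD(y^{u,a},y^{u,a})\le\beta g. \tag{14}$$

Let $M$ be the largest value of $J_b(y)$ over the candidates, with $M=0$ if there are none. We claim that, for every $(u,a)$,

$$y(u,a)\,M\ge y(u,a)^2-3D(y^{u,a},y^{u,a}). \tag{15}$$

Put $p=y(u,a)$. The claim is trivial unless $p>0$ and $y'=y^{u,a}/p$ satisfies $D(y',y')<1/3$. In that case Lemma 1 gives, for every block,

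$$\max_\alpha y'(S,\alpha)\ge\sum_\alpha y'(S,\alpha)^2=1-D_S(y',y')>\tfrac12. \tag{16}$$

So each block has a strict majority pattern. By (6), its symbol at any $u'\in S$ is the strict majority symbol at $u'$. The majority symbols thus form a word that is admissible on all blocks, and this word is $c_b$ for a candidate $b$. From $y\ge py'$ and (16) for singletons, we get

$$M\ge J_b(y)\ge pJ_b(y')\ge p\,(1-D(y',y')).$$

This implies (15).

Now sum (15) over $a$ and average over $u$. By (13) and (14), $M\ge1-g-3\beta g$. Under the hypothesis of (i) this number is positive, and (i) follows.

In (ii) we have $J:=J_b(y)>2\beta$, so $\lambda_b(y)=(J-\beta)/(1-\beta)>J/2$. Choose $u$ with $y(u,c_b(u))\le J$. Then $y^{u,c_b(u)}$ has mass at most $J$, and it dominates $\lambda_b(y)e(b)$ by Lemma 2(i). Hence $b$ is a candidate. □

## 4 Exact penalty reformulations of mixed-integer problems

We begin with linear constraints. In this case the decomposition (4) holds already in the lifted space.

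**Theorem 2** *Let $C$ be a polytope given by a rational system of encoding length $\ell$. In time polynomial in $\ell$ and $2^{1/\eta}$, one can construct a lifting in which $Q$ is a rational polytope and every $v\in Q$ with $\theta=(1+\eta)\varphi(v)<1$ can be written as*

$$v=(1-\theta)\bar v+\theta v',\qquad \bar v\in Q_0,\ v'\in Q. \tag{17}$$

*For rational $v$, such a $\bar v$ can be found in time polynomial in the sizes of $Q$ and $v$. In particular, Assumption 2 holds. The choice $\eta=1/\lceil\log\ell\rceil$ gives a construction in time polynomial in $\ell$.*

*Proof* After an integer translation and the addition of slack variables, we may assume that $C=\{x\in\mathbb R^n:Ax=d,\ x\ge0\}$, with $A$ and $d$ integer.

*Step 1: describing $W$ by zero-one vectors.* For $\xi\in\mathbb Z^I$, let $C(\xi)=\{x\in C:x_I=\xi\}$. By Cramer's rule we can compute $h$, polynomially bounded in $\ell$, such that $C\subseteq[0,2^h]^n$ and any $n+1$ vertices of a slice $C(\xi)$ have a common denominator at most $T_0:=2^h$.

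A *certificate* consists of an integer $T\in[2T_0,4T_0)$ and vectors $X^0,\dots,X^n\in\mathbb Z^n_+$, with entries below $2^{2h+2}$, such that

$$AX^j=Td,\qquad X^j_I=X^0_I\in T\mathbb Z^I\qquad(j=0,\dots,n).$$

The points $X^j/T$ lie in one slice, so their convex hull lies in $W$. Conversely, by Carathéodory's theorem, each point of $W$ is a convex combination of $n+1$ vertices of its slice, not necessarily distinct. A suitable multiple $T$ of their common denominator gives a certificate. Hence $W$ is the union of these convex hulls.

Certificates are recognized by a Boolean circuit that can be built in polynomial time. Introducing a variable for each input bit and each gate, we obtain polynomially many clauses whose solution set $B$ corresponds bijectively to the certificates. We apply Sect. 3 to $B$, and write $T_b$, $X_b^j$ for the certificate stored in $b$.

In the binary expansions of $T$ and $X^j$, replace each bit $b_i$ by $y(u_i,1)$. This defines linear maps $T(y)$ and $X^j(y)$, nonnegative on $K$, with $T(e(b))=T_b$ and $X^j(e(b))=X^j_b$. By Lemma 1,

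$$\big|\,y(u_i,1)-b_i|y|\,\big|\le D_{u_i}(y,e(b))\le\frac{\Delta_b(y)}{1-\beta}.$$

Since $T$ has $h+2$ bits, it follows that

$$\big|\,T(y)-T_b|y|\,\big|\le\frac{4T_0\,\Delta_b(y)}{1-\beta}\qquad(y\in K,\ b\in B). \tag{18}$$

*Step 2: the lifting.* The variables are $v=(Y_0,\dots,Y_{n+1})$, with each $Y_j\in K^+$. Put $\hat Y=Y_0+\dots+Y_n$ and $Y=\hat Y+Y_{n+1}$, and denote components by the corresponding lower-case letters. Define

$$\pi(v)=\frac1{T_0}\sum_{j=0}^nX^j(y_j),\qquad z(v)=z(y).$$

Let $Q$ be given by the further equations

$$|y|=1,\qquad A\pi(v)=d,\qquad T(\hat y^{u,a})=T_0\,y(u,a)\quad(u\in U,\ a\in\mathbb F). \tag{19}$$

The last group of equations carries out the division by $T$. The set $Q$ is bounded, it is defined by linear equations and nonnegativity alone, and $\pi(Q)\subseteq C$.

For $b\in B$, put $\tau=T_0/T_b\in(1/4,1/2]$. For a probability vector $\sigma=(\sigma_0,\dots,\sigma_n)$, let

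$$v(b,\sigma)=\big(\tau\sigma_0E(b),\dots,\tau\sigma_nE(b),\,(1-\tau)E(b)\big).$$

This point satisfies (19), belongs to $Q_0$, and has image $\sum_j\sigma_jX_b^j/T_b$ under $\pi$. By Step 1, these images form exactly $W$.

*Step 3: the main estimate.* Let $v\in Q$ have $\theta<1$. Proposition 1(i) gives a candidate $b$ for $Y$ with

$$\Delta:=\Delta_b(y)\le(1+3\beta)\varphi(v).$$

Let $\tau=T_0/T_b$ and $\rho=\beta/(1-\beta)$, so that $\lambda_b=J_b-\rho\Delta_b$. Applying (18) to $\hat y^{u,c_b(u)}$ and using (19), we get

$$\big|T_0\,y(u,c_b(u))-T_b\,\hat y(u,c_b(u))\big|\le\frac{4T_0\,\Delta_b(\hat y^{u,c_b(u)})}{1-\beta}.$$

Average over $u$, apply Lemma 2(ii) to $\hat Y$, and divide by $T_b$. Since $\Delta_b(\hat y)\le\Delta$, the result is

$$\big|\tau(1-\Delta)-J_b(\hat y)\big|\le4\tau\rho\Delta.$$

We also have $J_b(y_{n+1})=1-\Delta-J_b(\hat y)$ and $\Delta_b(y_{n+1})\le\Delta$. Hence

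$$\lambda_b(\hat y)\ge\tau(1-\Delta)-(4\tau+1)\rho\Delta,\qquad \lambda_b(y_{n+1})\ge(1-\tau)(1-\Delta)-(4\tau+1)\rho\Delta.$$

Now $4\tau+1\le8\tau\le8(1-\tau)$. Moreover, since $\beta=\eta/20\le1/20$,

$$(1+8\rho)\Delta\le(1+9\beta)(1+3\beta)\varphi(v)\le\theta.$$

Therefore

$$\lambda_b(\hat y)\ge(1-\theta)\tau>0,\qquad \lambda_b(y_{n+1})\ge(1-\theta)(1-\tau). \tag{20}$$

*Step 4: the decomposition.* For $j\le n$, put $p_j=\max\{0,\lambda_b(y_j)\}$. By linearity and (20), $\sum_jp_j\ge(1-\theta)\tau$. Let $\sigma_j=p_j/\sum_ip_i$ and $\bar v=v(b,\sigma)$. Lemma 2(i) and nonnegativity give

$$Y_j\ge p_jE(b)\ge(1-\theta)\tau\sigma_jE(b)\quad(j\le n),\qquad Y_{n+1}\ge(1-\theta)(1-\tau)E(b).$$

That is, $v\ge(1-\theta)\bar v$.

If $\theta>0$, the point $v'=(v-(1-\theta)\bar v)/\theta$ is nonnegative and satisfies all the equations of $Q$. This proves (17).

If $\theta=0$, then $v-\bar v$ consists of elements of $K^+$ of total mass zero, so $v=\bar v$. This also shows that $Q_0$ consists exactly of the points $v(b,\sigma)$, whence $\pi(Q_0)=W$.

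Finally, $b$ is found by inspecting the candidates, and $\sigma$ is given explicitly. □

Theorem 2 also restricts the vertices and the local minimizers, and it applies to other penalty terms.

**Corollary 1** *Consider the lifting of Theorem 2.*

(i) *Every vertex $v$ of $Q$ either belongs to $Q_0$ or satisfies*

$$\frac1N\sum_{i=1}^N(2z_i(v)-1)^2<\eta. \tag{21}$$

(ii) *If $f$ is concave, the same alternative holds for every local minimizer of (3), for any $\mu>0$.*

(iii) *Let $W\ne\emptyset$ and $\eta<1$, and let $f$ be continuous and concave. Let $\psi$ be continuous and concave on $[0,1]$, with $\psi(0)=\psi(1)=0$ and $\psi(1/2)=1$. If $\Phi(z)$ is replaced by $\frac1N\sum_i\psi(z_i)$, then every $\mu>\gamma/(1-\sqrt\eta)$ is exact.*

*Proof* The left-hand side of (21) is $1-\varphi(v)$, so (21) holds when $\theta\ge1$. If $0<\theta<1$, then (17) places $v$ in the interior of a segment of $Q$ on which $z$ is not constant. Hence $v$ is not a vertex. For concave $f$, the objective of (3) is strictly concave on that segment, so $v$ is not a local minimizer. This proves (i) and (ii).

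In (iii), concavity gives $\psi(z_i)\ge1-|2z_i-1|$. By (21) and the Cauchy–Schwarz inequality, the new penalty is at least $1-\sqrt\eta$ at each vertex outside $Q_0$. Such a vertex has objective value greater than $f^*$, while vertices in $Q_0$ have value at least $f^*$. By concavity, the minimum is $f^*$, and every minimizer $v$ is a convex combination of vertices in $Q_0$. Then $f(\pi(v))\ge f^*$, so the penalty vanishes at $v$, and $v\in Q_0$. □

*Remark 1* After a shift and a rescaling, the four logarithmic and power terms for Boolean variables in [14, Remark 1] are covered by (iii), for any fixed value of their parameter $\varepsilon$. Moreover, fixing some $z_i$ to 0 or 1 defines a face of $Q$. So the alternative in (i) holds at every node of a branch-and-bound tree on these variables.

We now turn to general convex sets. Suppose that each $x_i$, $i\in I$, ranges on $C$ within a known interval $[l_i,\,l_i+2^{r_i}-1]$ with $l_i\in\mathbb Z$, and let $r=\sum_ir_i$.

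**Theorem 3** *Let $C$ be any compact convex set. There are a polytope $R$, constructible in time polynomial in $r$ and $2^{1/\eta}$, and a lifting with $Q\subseteq C\times R$ that satisfies Assumption 2. Given a rational $Y\in R$, one can list in polynomial time at most $N$ pairs $(\xi,\omega)\in\mathbb Z^I\times(0,1]$ such that, for $x\in C$,*

$$(x,Y)\in Q\iff x\in\omega\,C(\xi)+(1-\omega)\,C\ \text{ for every listed pair}. \tag{22}$$

*Here $C(\xi)=\{x\in C:x_I=\xi\}$, and $N$ is polynomial in $r$ and $2^{1/\eta}$.*

*Proof* Apply Sect. 3 to $B=\{0,1\}^r$, and let $R=\{Y\in K^+:|y|=1\}$. Each $b\in B$ encodes an integer vector $\xi$, and we write $C_b=C(\xi)$. This set may be empty. Define

$$\omega_b(Y)=1-\frac{\Delta_b(y)}{1-2\beta}\le1,$$

$$G_b=\operatorname{conv}\big((C\times\{0\})\cup(C_b\times\{1\})\big)+\big(\{0\}\times(-\infty,0]\big).$$

The set $G_b$ is closed and convex. Since $C_b\subseteq C$ and both sets are convex, the sets $\omega C_b+(1-\omega)C$ decrease as $\omega\in(0,1]$ increases. Hence the section of $G_b$ at height $\omega$ is $C$ for $\omega\le0$, and is $\omega C_b+(1-\omega)C$ for $0<\omega\le1$. Let

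$$Q=\{(x,Y)\in C\times R:\ (x,\omega_b(Y))\in G_b\ \text{ for all }b\in B\},$$

with $\pi(x,Y)=x$ and $z(x,Y)=z(y)$. This set is compact and convex.

Only the vectors $b$ with $\omega_b(Y)>0$ impose a condition on $x\in C$. By Proposition 1(ii), they are all candidates. This proves (22).

Let $v=(x,Y)\in Q$ have $\theta<1$. Proposition 1(i) gives $b$ with

$$\omega_b(Y)\ge1-\frac{1+3\beta}{1-2\beta}\,\varphi(v)\ge1-\theta>0.$$

So $x\in(1-\theta)C_b+\theta C$, which is (4). Taking $\theta=0$ shows that $\pi(Q_0)\subseteq W$.

Conversely, let $x\in C_b$. We have $\omega_b(E(b))=1$. If $b'\ne b$, Lemma 1 at a point $u_i$ with $b_i\ne b'_i$ gives $\Delta_{b'}(e(b))\ge1-\beta$, so $\omega_{b'}(E(b))<0$. Hence $(x,E(b))\in Q_0$, and $\pi(Q_0)=W$. □

*Remark 2* Each condition in (22) is a continuous convex feasibility problem on $C\times C$. If $f$ is continuous and convex, we may apply Theorem 3 to the set $\{(x,x_0):x\in C,\ f(x)\le x_0\le\max_Cf\}$ with the linear objective $x_0$. The gap is unchanged. Thus every feasible mixed-integer convex program of the form (1) has a reformulation in which all $\mu>(1+\eta)\gamma$ are exact.

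A valid $\Gamma$ is often known in advance. One can use $L\operatorname{diam}C$ or, for a linear objective, any upper bound on $f^*$ minus the value of the relaxation. The scheme of [14] then needs no update of the penalty parameter.

**Lifted exact penalty algorithm**

**Data.** A lifting from Theorem 2 or 3, a weight $\mu>(1+\eta)\Gamma$, tolerances $\delta^\nu\to0$ with $0<\delta^\nu<\kappa$, and $\nu=0$.

**Step 1.** Solve (3) to global accuracy $\delta^\nu$, obtaining $v^\nu\in Q$.

**Step 2.** Decompose $\pi(v^\nu)$ as in (4), and output the point $w^\nu\in W$.

**Step 3.** Increase $\nu$ by one and return to Step 1.

Theorem 1(ii) and the compactness of $W$ give the following result.

**Corollary 2** *Under Assumption 1, Step 2 is well defined, every $w^\nu$ is feasible, and $f(w^\nu)\le f^*+\delta^\nu$. Consequently, all limit points of $\{w^\nu\}$ solve (1).*

## 5 Examples and sharpness of the bounds

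Two examples show what can happen in the original variables.

*Example 1* Let $n\ge2$, $C=\{x\in[0,1]^n:x_{i+1}\le2x_i,\ i<n\}$, $I=\{1\}$ and $f(x)=2x_1-x_n$. Then $f^*=0$ and $\gamma\le1$. At the point $x_i=2^{i-n}$,

$$f(x)+4\mu x_1(1-x_1)\le2^{2-n}-1+2^{3-n}\mu.$$

So exactness requires $\mu\ge2^{n-3}-1/2$. After lifting, every $\mu>1+\eta$ is exact.

*Example 2* Let $C=\{x\in\mathbb R^2:x_2^2\le x_1\le1\}$, $I=\{1\}$ and $f(x)=2x_1-x_2$. The origin is the only solution, and $\gamma=1/8$. For small $p>0$ we have $f(p^2,p)=2p^2-p$, whereas a Lipschitz penalty in $x_1$ changes by only $O(p^2)$. No such penalty is exact. The terms (24) and (25) of [14] are Lipschitz for each $\varepsilon>0$, so the equivalence in [14, Proposition 1] needs an additional hypothesis when $C$ is not polyhedral. After the lifting of Theorem 3, every $\mu>(1+\eta)/8$ is exact.

Finally, we show that the leading constant in our bounds is optimal.

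**Proposition 2**

(i) *For every $n\ge2$ there is an instance of (1), with $C$ a simplex and $f$ an $L$-Lipschitz function, such that in every lifting each exact $\mu$ satisfies $\mu\ge(1-1/n)L\operatorname{diam}C$.*

(ii) *Let $0\le c<1$. Suppose that a polynomial-time algorithm constructs, for every feasible zero-one linear program, a rational polyhedral lifting in which all $\mu>c\gamma$ are exact. Then P = NP.*

*Proof* Since $\varphi\le1$, every exact $\mu\ge0$ satisfies

$$\mu\ge f^*-\min_{v\in Q}f(\pi(v)). \tag{23}$$

(i) Let $C$ be the standard simplex, let all variables be integer, and let $f(x)=-\operatorname{dist}_\infty(x,W)$. In the maximum norm, $L=\operatorname{diam}C=1$, and $f^*=0$. The convex set $\pi(Q)$ contains $W$, and hence the barycenter, where $f=-(1-1/n)$. Now apply (23).

(ii) Take a 3SAT instance with three distinct variables in each clause. Minimize a further zero-one variable $x_0$, subject to the condition that, for each clause, $x_0$ plus the sum of its literals is at least 1. The relaxation has value 0, attained by setting the other variables to $1/2$.

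If the instance is satisfiable, then $\min_Qf\circ\pi=0$. Otherwise $f^*=\gamma=1$, and (23) gives $\min_Qf\circ\pi\ge1-c>0$. One linear program therefore decides satisfiability. □

This proof applies to every penalty with values in $[0,1]$, so a different penalty term cannot improve the constant.

Our results concern the height and slope needed for exactness. The polynomials bounding the size of the liftings have high degree, the constraints of $Q$ are assumed to hold exactly, and (3) remains NP-hard. We make no claim about running times in practice.
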